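# Stability of Exact Decentralized Optimization Methods in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gradient descent (DGD) tolerates arbitrary replacements of agents. If the local functions have condition number $\kappa$ and minimizers in the unit ball, its iterates stay within $O(\sqrt\kappa)$ of the origin. DGD is biased, however, and we determine what removing the bias costs. We consider all linear time-invariant methods that converge exactly on connected networks, including gradient tracking, EXTRA and exact diffusion. On fixed networks of $n$ agents, the best worst-case stability radius in this class is $\Theta(\kappa^{n/2})$ for each $n$, and exact diffusion attains it. For fixed large $\kappa$, the best radius grows polynomially in $n$, with degree $\Theta(\kappa)$. If the network also changes, every such method with a finite-dimensional state driven by the Laplacian has an unbounded trajectory. This holds for every $\kappa>1$, and three agents suffice when $\kappa\ge10$. Finally, a nonsmooth modification of exact diffusion restores the radius $O(\sqrt\kappa)$ under arbitrary changes, and converges linearly to the exact minimizer once they stop.

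## I. Introduction

In decentralized optimization, $n$ agents connected by a network cooperate to solve
$$
\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),
$$
where only agent $i$ knows $f_i$. In an open system, agents are replaced during the computation, so the functions, and possibly the links, change abruptly. A basic requirement is that such changes cannot drive the iterates far from the region containing the minimizers.

Hendrickx and Rabbat [1] proved that DGD [2] meets this requirement. Their bound grows with the penalty parameter that controls the bias of DGD, which led them to suggest a trade-off between accuracy and stability. They asked how gradient tracking and other advanced methods behave, whether slower changes help, and whether more robust methods can be designed. The methods in question [3]–[6] are *exact*: they reach the true minimizer with a constant step size.

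Several exact methods have since been adapted to open systems. Open ADMM [7] and the push-pull method of [8] track the minimizer, assuming uniform contraction and bounded perturbations at arrivals and departures. The gradient tracking method of [9] converges once the system stops changing. Lower bounds for open systems have been obtained for averaging, where they reflect the time needed to spread information [10]. For fixed functions, the structure that exactness imposes on linear methods is described in [11], [12], and the poor worst-case behavior of EXTRA on changing graphs was observed numerically in [13]. These works do not determine whether an exact method can be as stable as DGD under the assumptions of [1] alone.

We answer this question with three results.

1. On fixed networks, every exact linear method has stability radius at least of order $\kappa^{n/2}$, and this is optimal (Theorems 1 and 2).
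2. On changing networks, no exact linear method with a finite-dimensional state driven by the Laplacian is stable (Theorem 3). Gradient tracking can diverge geometrically, however small its step size and however rare the changes.
3. A nonsmooth method is exact, converges linearly, and has radius $O(\sqrt\kappa)$ on every sequence of networks (Theorem 4).

The negative results use dimension $d\ge2$ and concern methods whose parameters are not tuned to the connectivity of the network. They are therefore compatible with guarantees such as those of [4], [8], where the step size is chosen from a known bound on future connectivity.

## II. Problem formulation and notation

Norms are Euclidean. Bold symbols stack the vectors of all agents, and $n\times n$ matrices act on them blockwise.

### A. Objective functions

Agent $i$ holds a function $f_i^k$ at time $k$. As in [1], a replacement changes the function and leaves the stored variables in place.

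**Assumption 1.** Every $f_i^k$ is $\alpha$-strongly convex and $\beta$-smooth, and its minimizer has norm at most $1$.

Functions and runs satisfying Assumption 1 are *admissible*. We let $\kappa=\beta/\alpha>1$ and normalize $\beta=1$. A *quadratic* always has Hessian eigenvalues in $[1/\kappa,1]$, but may have any minimizer. It is *centered* if that minimizer is $0$.

We write
$$
g_i^k=\nabla f_i^k(x_i^k),\qquad u_i^k=x_i^k-g_i^k,
$$
and call $u_i^k$ the *gradient step*. It is a $(1-1/\kappa)$-Lipschitz function of $x_i^k$.

**Lemma 1.** The gradient step $u$ of an admissible function at $x$ satisfies
$$
(\kappa+1)\|u\|^2-(\kappa-1)\|x\|^2\le\kappa+1. \tag{1}
$$

*Proof.* Let $c$ be the minimizer, $q=1-1/\kappa$ and $w=u-c$. The map $x\mapsto u$ is the gradient of a convex $q$-smooth function, so $\|w\|^2\le q\,w^\top(x-c)$. Hence
$$
\|u\|^2-\|c\|^2\le 2w^\top x-\Big(\frac2q-1\Big)\|w\|^2\le\frac{\kappa-1}{\kappa+1}\|x\|^2.\qquad\blacksquare
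$$

Gradient steps thus preserve every ball centered at $0$ of radius at least
$$
R_0:=\sqrt{(\kappa+1)/2}.
$$
Their average is a contraction, so its fixed point $x^*=\arg\min f$ satisfies $\|x^*\|\le R_0$.

### B. Communication graph

A network is given by symmetric weights $a_{ij}\ge0$ with $\sum_{j\ne i}a_{ij}\le1/2$. We identify it with its Laplacian $L$, whose eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le1$. We set $W=I-L$ and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$.

DGD is the iteration $\mathbf x^{k+1}=W_k\mathbf x^k-\eta\mathbf g^k$. For $\eta\le1/2$, each new iterate is a convex combination of current iterates and a gradient step. Starting from $0$, we therefore have $\|x_i^k\|\le R_0$ for all sequences of functions and networks. This is our benchmark.

### C. Linear and exact methods

A *linear method* assigns to each network matrices $M_t(L)\in\mathbb R^{nd\times nd}$, with $\|M_0(L)\|\le1$, and generates
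$$
\mathbf x^k=\sum_{t=0}^kM_t(L)\,\mathbf u^{k-t}. \tag{2}
$$
Explicit methods have $M_0=0$. The term $M_0$ allows proximal steps, and (2) always has a unique solution by contraction. We require that vanishing links have vanishing influence over a fixed time.

**Assumption 2.** If the weights of all links of agent $n$ tend to $0$, the first $n-1$ block rows of each $M_t(L)$ tend to $[\,M_t(L')\ \ 0\,]$, where $L'$ is the network of the other agents.

The method is *exact* if $\sum_{t\ge0}M_t(L)=\Pi$ for every connected $L$. This only asks that it solve the problems with fixed functions $\frac12\|x-c_i\|^2$. Memory and the number of communication rounds per iteration are unrestricted.

Since $\mathbf g=\mathbf x-\mathbf u$, every explicit linear recursion started at zero whose coefficients are fixed polynomials in $L$ is a linear method. Examples are EXTRA [3], gradient tracking [4],
$$
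\mathbf x^{k+1}=W\mathbf x^k-\eta(\mathbf g^k+\mathbf v^k),\qquad \mathbf v^{k+1}=\mathbf v^k-L(\mathbf g^k+\mathbf v^k), \tag{3}
$$
and exact diffusion, also known as NIDS [5], [6],
$$
\mathbf v^{k+1}=\mathbf v^k+L(\mathbf u^k-\mathbf v^k),\qquad \mathbf x^{k+1}=\mathbf u^k-\mathbf v^{k+1}. \tag{4}
$$
For constant $\mathbf u$, (4) gives $\mathbf x^k=W^k\mathbf u$ for $k\ge1$, so it is exact.

The *stability radius* $R(L)$ is the supremum of $\|x_i^k\|$ over all $i$, $k$ and admissible runs on $L$. We denote by $R_n$ its supremum over connected networks of $n$ agents.

## III. Impact of function changes on a fixed network

Consider two weakly linked agents holding $\frac12(x+1)^2$ and $\frac12(x-1)^2$. An exact method brings both to $0$, where the gradient of agent 1 equals $1$. To stay there, the method must have learned to cancel this gradient. Now give agent 1 the function $x^2/(2\kappa)$. Until the weak link has had time to act, that agent seeks the point where its new gradient equals $1$, namely $x=\kappa$.

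The next theorem shows that each additional agent multiplies this excursion by a factor of order $\sqrt\kappa$.

**Theorem 1.** Let $n\ge2$, $d\ge2$ and $\kappa\ge5$.

(i) Every exact linear method satisfies
$$
R_n\ \ge\ \frac{2\kappa}{n}\prod_{m=1}^{n-2}\Big(1+\frac{\kappa}{4m}\Big)^{1/2}.
$$

(ii) Some exact linear method satisfies
$$
R_n\ \le\ 2\sqrt\kappa\,\prod_{m=1}^{n-1}\Big(1+\frac{200\kappa}{m}\Big)^{1/2}.
$$

For fixed $n$, both bounds have order $\kappa^{n/2}$. For fixed $\kappa$, they have orders $n^{\kappa/8-1}$ and $n^{100\kappa}$. With $n=20$ and $\kappa=100$, the lower bound exceeds $7\times10^6$, while $R_0<7.2$.

We prove (i) below and (ii) in the Appendix. The proof of (i) concentrates the learned correction on fewer and fewer agents, at successively shorter time scales. A related idea is used to concentrate controlled random walks in [14].

### A. Intermediate results

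We first show that an exact method that has settled behaves like a fresh copy of itself running on modified functions.

**Lemma 2.** Consider an exact linear method and a connected $L$ with $R(L)<\infty$. Suppose the agents hold fixed quadratics $f_i$ at times $k<T$, and quadratics $h_i^t$ at times $T+t$. Let $z$ minimize $\sum_if_i$, and let $\tilde{\mathbf x}^t$ be the run started at time $0$ with the functions
$$
\tilde h_i^t(x)=h_i^t(z+x)-\nabla f_i(z)^\top x. \tag{5}
$$
Then, as $T\to\infty$, we have $x_i^{T-1}\to z$ and $x_i^{T+t}\to z+\tilde x_i^t$ for each fixed $t\ge0$.

*Proof.* For fixed Hessians, the iterates are a causal convolution of the sequence of local minimizers. Since $R(L)<\infty$, its kernel is absolutely summable. Taking all Hessians equal to $I$ gives in particular $\sum_t\|M_t\|<\infty$.

Thus, if the $f_i$ are held forever, $\mathbf x^k$ and $\mathbf u^k$ have limits $\mathbf x^\infty$ and $\mathbf u^\infty$. Passing to the limit in (2) gives $\mathbf x^\infty=\Pi\mathbf u^\infty$. The agents therefore agree and their gradients sum to zero, so $x_i^\infty=z$.

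For the run in the statement,
$$
\mathbf x^{T+t}-\mathbf x^\infty=\sum_{j=0}^tM_j(\mathbf u^{T+t-j}-\mathbf u^\infty)+\boldsymbol\delta_{T,t},
$$
where
$$
\boldsymbol\delta_{T,t}=\sum_{j=t+1}^{T+t}M_j(\mathbf u^{T+t-j}-\mathbf u^\infty)-\sum_{j>T+t}M_j\mathbf u^\infty.
$$
This remainder involves only times before $T$, and tends to $0$ by dominated convergence. Moreover, $u_i^{T+t}-u_i^\infty$ is the gradient step of $\tilde h_i^t$ at $x_i^{T+t}-z$. The shifted iterates thus satisfy (2) for the functions (5), up to a vanishing error. Induction on $t$ concludes the proof. ∎

**Lemma 3.** Take a finite run with quadratics on $n-1$ agents. Attach an agent $n$, holding quadratics with Hessian $I$, by a link of weight $w$. As $w\to0$, the iterates of the first $n-1$ agents tend to those of the original run.

*Proof.* The gradient step of agent $n$ equals its minimizer, regardless of its iterate. The first $n-1$ block rows of (2) therefore determine the other iterates, as the fixed point of a contraction with factor at most $1-1/\kappa$. Apply Assumption 2 and induction on time. ∎

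Below, paths have weights in $(0,1/4]$.

**Proposition 1.** Suppose an exact linear method has finite radius on every path with at most $n$ agents. Let $f_i^{(l)}$, $1\le i,l\le n$, be quadratics, with Hessian $I$ when $i>l$. Let $z_n$ minimize $\sum_if_i^{(n)}$, and define $z_{n-1},\dots,z_1$ by
$$
\sum_{i\le l}\nabla f_i^{(l)}(z_l)=\sum_{i\le l}\nabla f_i^{(l+1)}(z_{l+1}). \tag{6}
$$
For every $\varepsilon>0$, there are a path and a run on it that ends with $\|x_1-z_1\|<\varepsilon$. The run consists of successive stages $l=n,\dots,1$, and agent $i$ holds $f_i^{(l)}$ in stage $l$.

*Proof.* For $n=1$, use Lemma 2. For $n>1$, define
$$
\tilde f_i^{(l)}(x)=f_i^{(l)}(z_n+x)-\nabla f_i^{(n)}(z_n)^\top x.
$$
By (6), the points associated with the family $(\tilde f_i^{(l)})_{i,l\le n-1}$ are $z_l-z_n$. Induction gives a path on $n-1$ agents and a run ending within $\varepsilon/3$ of $z_1-z_n$.

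Attach agent $n$ to the end of the path, and give it $\tilde f_n^{(l)}$ in stage $l$. By Lemma 3, a sufficiently weak link changes the final iterate by less than $\varepsilon/3$.

On this path, run stage $n$ for $T$ steps, and then the other stages with the original functions and the durations just obtained. For large $T$, Lemma 2 gives the claim. ∎

It remains to choose Hessians that make (6) expand. Set $\sigma=(\kappa+1)^2/(4\kappa)\ge\kappa/4$.

**Lemma 4.** Let $\kappa\ge5$, $d\ge2$, $m\ge1$ and $y\in\mathbb R^d$. There are symmetric $H,H'$ with eigenvalues in $[1/\kappa,1]$ such that
$$
\|(m+1)H'(mH'+H)^{-1}y\|^2=(1+\sigma/m)\|y\|^2.
$$

*Proof.* By rotation and scaling, it suffices to treat one nonzero $y$ in the plane, with eigenvalues in $[1,\kappa]$. Identify the plane with $\mathbb C$. Put $c=(\kappa+1)/2$ and $r=(\kappa-1)/2$, so that $c^2=\kappa\sigma$ and $r^2=\kappa(\sigma-1)$.

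The map $z\mapsto cz+re^{\mathrm i\phi}\bar z$ is symmetric with eigenvalues $1$ and $\kappa$. The images $a$ and $b$ of the vector $1$ under $H$ and $H'$ can therefore be any two points of the circle of center $c$ and radius $r$. Choose $b$ on this circle with
$$
|b|^2=\frac{\kappa(\sigma+m)}{(\sigma-1)m}.
$$
This is possible because $\sigma\ge9/5$, so the value lies in $[\kappa,7\kappa/2]\subset[1,\kappa^2]$. On the circle, $2c\operatorname{Re}b=|b|^2+\kappa$. Hence
$$
|c+mb|^2=\kappa(\sigma+m)+m(m+1)|b|^2=\frac{\kappa(\sigma+m)^2}{\sigma-1}.
$$
Choose $a$ on the circle with $|a+mb|=|c+mb|-r=(m+1)\sqrt{\kappa/(\sigma-1)}$. The matrix in the statement maps $y=(a+mb)/(m+1)$ to $b$, and $|b|^2/|y|^2=1+\sigma/m$. ∎

### B. Proof of Theorem 1(i)

If some path with at most $n$ agents has infinite radius, we may attach further agents as in Lemma 3 and obtain $R_n=\infty$. (The proof of that lemma applies to any admissible run.) Otherwise, we apply Proposition 1 to the following admissible functions.

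Fix a unit vector $c$. In stage $n$, agent $n$ holds $\frac12\|x-c\|^2$ and the others hold $\frac12\|x+c\|^2$. At $z_n$, agents $1,\dots,n-1$ have the common gradient $y_{n-1}=2c/n$.

All later functions are centered. For $m=n-2,\dots,1$, in stage $m+1$ give Hessian $H'$ to agents $1,\dots,m$ and Hessian $H$ to agent $m+1$, using Lemma 4 with $y=y_{m+1}$. Equation (6) becomes
$$
(mH'+H)z_{m+1}=(m+1)y_{m+1}.
$$
The common gradient $y_m=H'z_{m+1}$ of the first $m$ agents thus satisfies $\|y_m\|^2=(1+\sigma/m)\|y_{m+1}\|^2$.

In stage 1, give agent 1 the Hessian $I/\kappa$. Then $z_1=\kappa y_1$, which proves the bound. ∎

### C. Role of the network

The method behind Theorem 1(ii) averages over whole clusters at each step. For fixed $n$, ordinary exact diffusion already has the optimal order. Its radius grows by at most a factor $\sqrt{\kappa+2}$ per small eigenvalue of $L$.

**Theorem 2.** If $L$ is connected and has $\nu$ eigenvalues in $(0,1/\kappa)$, then (4) satisfies
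$$
R(L)\le\sqrt{2n\kappa}\,(\kappa+2)^{\nu/2}.
$$
In particular, $R_n\le\sqrt{2n}\,(\kappa+2)^{n/2}$.

*Proof.* Let $v^+=v+\lambda(u-v)$ with $0<\lambda\le1$. We have $u-v^+=(1-\lambda)(u-v)$ and
$$
\|v^+\|^2=(1-\lambda)\|v\|^2+\lambda\|u\|^2-\lambda(1-\lambda)\|u-v\|^2.
$$
Therefore
$$
\|u-v^+\|^2+\frac{\|v^+\|^2}{\lambda}\le\|u\|^2+(1-\lambda)\frac{\|v\|^2}{\lambda}. \tag{7}
$$

Let $\hat v_j\in\mathbb R^d$ be the coordinates of $\mathbf v$ in an orthonormal eigenbasis of $L$, and note that $\hat v_1=0$. Let $\mathbf v_{<m}$ be the projection of $\mathbf v$ on the modes $j<m$. For $2\le m\le n+1$, with $\lambda_{n+1}:=1$, define
$$
V_m=\|\mathbf x\|^2+\sum_{j\ge m}\frac{\|\hat v_j\|^2}{\lambda_j},\qquad E_m=2n+(\kappa+1)\sup_k\|\mathbf v_{<m}^k\|^2.
$$
Use (7) for the modes $j\ge m$, and $\|u-v^+\|\le\|u-v\|$ for the others. This gives
$$
V_m^{k+1}\le\|\mathbf u^k-\mathbf v^k_{<m}\|^2+(1-\lambda_m)\sum_{j\ge m}\frac{\|\hat v_j^k\|^2}{\lambda_j}.
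$$
By Young's inequality and (1), the first term is at most
$$
(1+1/\kappa)\|\mathbf u^k\|^2+(\kappa+1)\|\mathbf v_{<m}^k\|^2\le(1-1/\kappa)\|\mathbf x^k\|^2+E_m.
$$
Since $V_m^0=0$, it follows that $V_m^k\le E_m\max(\kappa,1/\lambda_m)$.

If $\lambda_m<1/\kappa$, then $\|\hat v_m^k\|^2\le E_m$, so $E_{m+1}\le(\kappa+2)E_m$. Starting from $E_2=2n$ and stopping at $m=\nu+2$ gives $\|\mathbf x^k\|^2\le2n\kappa(\kappa+2)^\nu$. ∎

The paths in Theorem 1(i) have weights that depend on the method and may be very small. Equal weights do not restore a bound independent of $n$.

**Proposition 2.** Let $\kappa>1$ and $d\ge1$. Consider an exact linear method in which each $M_t$ is a fixed polynomial in $L$ and $M_0$ is a constant multiple of $I$. Its radius is unbounded over rings with any fixed common weight.

*Proof.* We may assume that each ring has finite radius. Given quadratics $f^{(l)},h^{(l)}$, $1\le l\le m$, define
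$$
\tfrac12\big(\nabla f^{(l)}+\nabla h^{(l)}\big)(z_l)=\nabla f^{(l+1)}(z_{l+1}),
$$
with right-hand side $0$ for $l=m$. We claim that a run on some ring, using only these functions, brings an agent arbitrarily close to $z_1$. For $m=1$, give each function to half of a ring and use Lemma 2.

For $m>1$, modify the functions with $l<m$ as in (5), using $z_m$ and $\nabla f^{(m)}(z_m)$. Induction gives a finite run in which an agent approaches $z_1-z_m$. Extend this run periodically to the infinite line. That agent's final iterate depends only on the functions within some distance $\ell$.

Now take a ring made of two arcs of $2\ell+1$ agents, holding $f^{(m)}$ and $h^{(m)}$ respectively. After a long wait, replay the unmodified functions of the previous run on the first arc. By Lemma 2, its middle agent approaches $z_1$. This proves the claim.

Along one coordinate, take $f^{(m)},h^{(m)}=\frac12(x\pm1)^2$, and $f^{(l)}=x^2/2$, $h^{(l)}=x^2/(2\kappa)$ for $l<m$. Then $z_1=(2\kappa/(\kappa+1))^{m-1}$, which is unbounded. ∎

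## IV. Instability on time-varying networks

The stability of DGD is unaffected by changes of the network. We first show that gradient tracking behaves very differently.

**Proposition 3.** Let $n=3$, $d\ge2$, $\kappa\ge10$, $0<\eta<1/2$ and $0<a\le1/2$. For every sufficiently large $T$, there is an admissible run of (3) in which $\|\mathbf x^{jT}\|$ grows geometrically with $j$. Changes occur only at multiples of $T$, and each network is a single link of weight $a$.

*Proof.* First fix a network and centered quadratics, so that $\mathbf g=\mathbf H\mathbf x$. The sum of the $v_i$ on each connected component is conserved.

An eigenvector of (3) with eigenvalue $z$ has $\mathbf x\ne0$ and satisfies $(zI-W)^2\mathbf x+\eta(z-1)\mathbf H\mathbf x=0$. Normalize $\mathbf x$ and take the inner product with it. Then $z$ is a root of a real monic quadratic $p$ with $p(1)\ge0$, $p(-1)\ge1-2\eta>0$ and $|p(0)|<1$. Hence $|z|<1$ or $z=1$.

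Fixed points satisfy $L\mathbf x=0$ and $\mathbf v=-\mathbf H\mathbf x$, so there is exactly one for each value of the conserved sums. On the invariant subspace where these sums vanish, $1$ is therefore not an eigenvalue. Every trajectory thus converges to the fixed point with its own sums.

Now isolate agent $l$, with Hessian $I$. Link the other two agents $i,j$, with the Hessians $H',H$ of Lemma 4 for $m=1$ and $y=v_l$. Since $v_i+v_j=-v_l$, the limit satisfies
$$
\|x_i\|\ge\|v_i\|=\gamma\|v_l\|,\qquad \gamma=\tfrac12\sqrt{1+\sigma}>1.
$$
The whole limit state has norm at most $K\|v_l\|$, for a constant $K\ge2$.

Suppose the state initially has norm at most $2K\|v_l\|$. For large $T$, it ends within $\varepsilon\|v_l\|$ of the limit, where $\varepsilon=\min(1,(\gamma-1)/2)$. The threshold for $T$ is the same for all such phases, since they differ only by a relabeling and an orthogonal transformation. At the end, $\|x_i\|$ and $\|v_i\|$ are at least $\frac{1+\gamma}{2}\|v_l\|$, and the state has norm at most $2K\|v_i\|$. We can therefore repeat with agent $i$ isolated.

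To start, link agents 1 and 2 with the functions $\frac12\|x\mp c\|^2$, $\|c\|=1$, and give agent 3 a centered quadratic. The state tends to $\mathbf x=0$, $\mathbf v=(c,-c,0)$, so for large $T$ it satisfies the required condition with $l=1$. ∎

This instability is a consequence of exactness. A *finite-memory method* stores $p$ vectors of $\mathbb R^d$ per agent and has the form
$$
\boldsymbol\xi^{k+1}=A(L_k)\boldsymbol\xi^k+B(L_k)\mathbf u^k,\qquad \mathbf x^k=C\boldsymbol\xi^k+\mu\mathbf u^k,\qquad\boldsymbol\xi^0=0. \tag{8}
$$
Here $A(\lambda)\in\mathbb R^{p\times p}$ and $B(\lambda)\in\mathbb R^p$ are continuous on $[0,1]$, $C\in\mathbb R^{1\times p}$ and $\mu\in[0,1]$. The state lies in $\mathbb R^{nd}\otimes\mathbb R^p$. On the $\lambda$-eigenspace of $L$, the operators $A(L)$ and $B(L)$ act as $A(\lambda)$ and $B(\lambda)$. This covers arbitrary polynomials in $L$. Exactness means
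$$
\mu+\sum_{t\ge0}CA(\lambda)^tB(\lambda)=\begin{cases}1,&\lambda=0,\\0,&0<\lambda\le1.\end{cases} \tag{9}
$$

**Theorem 3.** For every $\kappa>1$ there is an integer $n_0(\kappa)$ with the following property. If $n\ge n_0(\kappa)$ and $d\ge2$, every exact finite-memory method has an admissible run with unbounded iterates, in which all functions are quadratic and all networks are connected. For $\kappa\ge10$, one can take $n_0=3$.

### A. An intermediate result on exchanges

Let $\mathbf y$ satisfy $\sum_ly_l=0$. An *exchange* selects two agents $i,j$ and Hessians $H_i,H_j$ of quadratics. It sets
$$
y_l'=H_l(H_i+H_j)^{-1}(y_i+y_j),\qquad l\in\{i,j\},
$$
and leaves the other blocks unchanged. This is the pairwise equalizing step of [15], with Hessians that may change from one step to the next.

**Lemma 5.** For $d\ge2$ and $\kappa>1$, there is an $n_0(\kappa)$ such that some sequence of exchanges on $n_0$ agents is unbounded. For $\kappa\ge10$, one can take $n_0=3$.

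*Proof.* Use three groups of $m$ agents. It suffices to find $\gamma>1$ with the following property: whenever two groups have combined total $S\ne0$, finitely many exchanges among them give one of the two a total of norm at least $\gamma\|S\|$. The other two groups then have the opposite total, and we repeat with them.

For $\kappa\ge10$, Lemma 4 gives this with $m=1$. In general, it suffices to work in a plane containing $S$. Choose $1/\kappa<h_1<h_2<1$, a small $\varepsilon>0$, and
$$
H=\begin{pmatrix}h_1&0\\0&h_2\end{pmatrix},\qquad H'=\begin{pmatrix}h_1&\varepsilon\\\varepsilon&h_2\end{pmatrix},
$$
extended by the identity outside the plane. The matrix $G=H'H^{-1}$ has eigenvalues $1\pm\varepsilon/\sqrt{h_1h_2}$. Its eigenvectors $(\sqrt{h_1},\pm\sqrt{h_2})$ are not orthogonal.

Number the agents of the two groups $1,\dots,2m$. Perform exchanges on the pairs $(l,l+1)$ cyclically, with Hessians $(H,H')$. In the coordinate of an eigenvalue $t$ of $G$, each exchange is the orthogonal projection onto $\{y_{l+1}=ty_l\}$ for the squared norm $\sum_lt^{-l}y_l^2$. Cyclic orthogonal projections onto subspaces converge to the projection onto their intersection [16]. Hence $y_l$ becomes proportional to $t^l$, and the total of the last $m$ agents tends to $G^m(I+G^m)^{-1}S$.

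As $m\to\infty$, this matrix tends to a non-orthogonal projection, whose norm exceeds $1$. Fix $m$ and $\gamma>1$ such that $\|G^m(I+G^m)^{-1}\|>\gamma$. Rotating $H$ and $H'$ aligns the most expanded direction with $S$. ∎

### B. Proof of Theorem 3

Suppose first that a finite $R$ bounds all $\|x_i^k\|$, over all admissible quadratic runs on arbitrary networks. We show that all sequences of exchanges would then be bounded.

*Step 1: equilibria.* Consider the subspace of $\mathbb R^p$ annihilated by all products $CA(\theta_t)\cdots A(\theta_1)$, with $t\ge0$ and $\theta_j\in[0,1]$. It is invariant under every $A(\lambda)$ and does not affect the iterates. After taking a quotient, we may assume it is $\{0\}$.

Let $s_T(\lambda)=\sum_{j<T}A(\lambda)^jB(\lambda)$. Link only agents 1 and 2, with weight $\lambda/2$, and give them the functions $\frac12\|x\mp c\|^2$, $\|c\|=1$, for $T$ steps. Continue with weights $\theta_1/2,\dots,\theta_t/2$ and the function $\frac12\|x\|^2$. Agent 1 ends at $CA(\theta_t)\cdots A(\theta_1)s_T(\lambda)\,c$. Finitely many of these row vectors span the dual of $\mathbb R^p$, so $s_T(\lambda)$ is bounded uniformly in $T$ and $\lambda$.

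Let $s(\lambda)$ be a limit point of the Cesàro means of $s_T(\lambda)$. It lies in $K(\lambda):=\operatorname{span}\{A(\lambda)^jB(\lambda):j\ge0\}$ and satisfies
$$
s(\lambda)=A(\lambda)s(\lambda)+B(\lambda).
$$
Put $e=s(0)$, and fix a sequence of positive $\lambda\to0$ along which $s(\lambda)$ has a limit $s$. Both $e$ and $s$ are fixed by $\zeta\mapsto A(0)\zeta+B(0)$. By (9),
$$
Ce+\mu=1,\qquad Cs+\mu=Cs(\lambda)+\mu=0\quad(\lambda>0). \tag{10}
$$

*Step 2: a nonincreasing seminorm.* We use the classical extremal norm construction [17]. Let $\mathcal S$ be the set of states reached by admissible quadratic runs, and let $\mathcal R$ be its span. For $\boldsymbol\xi\in\mathcal R$, let $N(\boldsymbol\xi)$ be the supremum of $\|x_i^k\|$ over all runs started at $\boldsymbol\xi$ with centered quadratics. This is a seminorm, bounded by $R$ on $\mathcal S$. It is therefore finite and continuous on $\mathcal R$.

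Fix $L$, and let $\mathcal K(L)\subset\mathcal R$ be the span of the ranges of the $A(L)^jB(L)$. It is spanned by the tensors $\mathbf w\otimes\zeta$ with $L\mathbf w=\lambda\mathbf w$ and $\zeta\in K(\lambda)$.

For fixed Hessians and minimizers $\mathbf c$, (8) becomes $\boldsymbol\xi^+=\mathcal A\boldsymbol\xi+\mathcal B\mathbf c$. With $Q=I-\mathbf H$,
$$
\mathcal A=A(L)+B(L)(I-\mu Q)^{-1}QC,\qquad\mathcal B=B(L)(I-\mu Q)^{-1}\mathbf H.
$$
The ranges of the $\mathcal A^j\mathcal B$ therefore also span $\mathcal K(L)$.

The map $\mathcal A$ preserves $\mathcal R$ and does not increase $N$. The same holds for $\mathcal M_T=\frac1T\sum_{k<T}\mathcal A^k$. For admissible $\mathbf c$, the state $T\mathcal M_T\mathcal A^j\mathcal B\mathbf c$ belongs to $\mathcal S$. Hence $N(\mathcal M_T\boldsymbol\zeta)\to0$ for all $\boldsymbol\zeta\in\mathcal K(L)$.

If $\boldsymbol\xi\in\mathcal R$ is fixed by $\mathcal A$, then $\boldsymbol\xi=\mathcal M_T(\boldsymbol\xi+\boldsymbol\zeta)-\mathcal M_T\boldsymbol\zeta$. Consequently,
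$$
N(\boldsymbol\xi)\le N(\boldsymbol\xi+\boldsymbol\zeta)\qquad\text{for all }\boldsymbol\zeta\in\mathcal K(L). \tag{11}
$$

*Step 3: exchanges do not increase $N$.* For any $\mathbf x$ and any zero-sum $\mathbf y$, define
$$
\Xi(\mathbf x,\mathbf y)=\mathbf x\otimes e-\mathbf y\otimes s.
$$
This state lies in $\mathcal R$. Indeed, $\mathbf x\otimes e\in\mathcal K(0)$. Also, $\mathbf y$ is a sum of zero-sum vectors supported on pairs, so $\mathbf y\otimes s(\lambda)\in\mathcal R$, and $\mathcal R$ is closed.

Let $\mathbf y'$ result from an exchange on $\{i,j\}$. Give the other agents Hessian $I$, and put $\mathbf x'=\mathbf H^{-1}\mathbf y'$. Let $P$ be the orthogonal projection onto zero-sum vectors supported on $\{i,j\}$. Then $P\mathbf x'=0$ and $(I-P)\mathbf y'=(I-P)\mathbf y$. On the network $L=\lambda P$, consider
$$
\boldsymbol\xi_\lambda=\mathbf x'\otimes e-(I-P)\mathbf y'\otimes s-P\mathbf y'\otimes s(\lambda)\in\mathcal R.
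$$
By Step 1, this state is stationary under the input $\mathbf u=\mathbf x'-\mathbf y'$, and its output is $\mathbf x'$. This input is the gradient step at $\mathbf x'$, so $\boldsymbol\xi_\lambda$ is fixed by $\mathcal A$.

Write $e=\sum_tc_tA(0)^tB(0)$ as a finite sum, and set $e(\lambda)=\sum_tc_tA(\lambda)^tB(\lambda)$. Then
$$
\boldsymbol\zeta_\lambda=(I-P)(\mathbf x-\mathbf x')\otimes e+P\mathbf x\otimes e(\lambda)-P(\mathbf y-\mathbf y')\otimes s(\lambda)
$$
belongs to $\mathcal K(L)$. Along our sequence $\lambda\to0$, we have $\boldsymbol\xi_\lambda\to\Xi(\mathbf x',\mathbf y')$ and $\boldsymbol\xi_\lambda+\boldsymbol\zeta_\lambda\to\Xi(\mathbf x,\mathbf y)$. Thus (11) gives
$$
N(\Xi(\mathbf x',\mathbf y'))\le N(\Xi(\mathbf x,\mathbf y)).
$$
By (10), the state $\Xi(\mathbf x',\mathbf y')$ has output $\mathbf x'$ for these Hessians. The left-hand side is therefore at least $\max_l\|x'_l\|\ge\max_l\|y'_l\|$. Every sequence of exchanges is then bounded, contradicting Lemma 5.

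*Step 4: a single unbounded run.* We have shown that finite admissible quadratic runs can end with arbitrarily large iterates. By continuity, we may replace each $L_k$ by $(1-\varepsilon)L_k+\frac\varepsilon2(I-\Pi)$, which is connected.

Concatenate such runs, with final iterates of norm at least $1,2,3,\dots$. The final iterate of each piece is its original value plus a term due to the inherited state. Negating all minimizers in that piece negates only the original value, so one of the two signs gives at least the original norm. ∎

## V. A stable exact method

Smooth nonlinearities do not avoid these obstructions. Suppose an explicit method is differentiable at its zero state, and its linearization satisfies the hypotheses of Theorem 1 or 3. Multiply the minimizers in one of our finite runs by $r\to0$. By the chain rule, the iterates divided by $r$ tend to those of the linearization. The same lower bounds then hold for the ratio between the size of the iterates and that of the minimizers.

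Godunov's theorem [18] describes a similar conflict between accuracy and monotonicity in linear numerical schemes, which is resolved by nonsmooth limiters. We follow this analogy. The left-hand side of (1) lets each agent certify a lower bound on the size of its minimizer, and we restrict the iterates according to the largest certificate received.

For $t>0$, let $\lceil t\rceil_2$ be the smallest $2^j\ge t$ with $j\in\mathbb Z$. For $t\le0$, set $\lceil t\rceil_2=0$. Starting from zero, agent $i$ computes
$$
\begin{aligned}
b_i^{k+1}&=\max\Big\{\big\lceil(\kappa+1)\|u_i^k\|^2-(\kappa-1)\|x_i^k\|^2\big\rceil_2,\ b_i^k,\ \max_{j:\,a^k_{ij}>0}b_j^k\Big\},\\
\mathbf v^{k+1}&=\mathbf v^k+L_k(\mathbf u^k-\mathbf v^k),\\
x_i^{k+1}&=\operatorname{proj}_{b_i^{k+1}}\big(u_i^k-v_i^{k+1}\big),
\end{aligned} \tag{12}
$$
where $\operatorname{proj}_b$ is the projection onto $\{x:\|x\|^2\le b\}$. Each iteration uses one gradient and transmits one vector and one scalar. The agents need to know $\alpha$ and $\beta$, but not $n$, the connectivity, or a bound on the minimizers.

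**Theorem 4.** Consider any admissible run of (12), on any sequence of networks with $n\ge2$ agents.

(i) For all $i$ and $k$, we have $\|x_i^k\|\le\sqrt{b_i^k}\le2R_0$ and $\|v_i^k\|\le4nR_0$.

(ii) Suppose the functions and the network are fixed from time $k_0$ on, and the network is connected with diameter $D$. Let $\tau=\kappa+1/\lambda_2$ and $0<\varepsilon<1$. Then $\max_i\|x_i^k-x^*\|\le\varepsilon$ whenever
$$
k-k_0\ \ge\ c_0\log(2\kappa)\Big(D+\tau\log\frac{n\tau}{\varepsilon}\Big),
$$
where $c_0$ is an absolute constant.

The recovery time in (ii) does not depend on what happened before $k_0$. If the minimizers lie in a ball of radius $r$, the same proof gives (i) with $R_0$ replaced by $rR_0$.

*Proof of (i).* By (1), $b_i^k\le2(\kappa+1)=4R_0^2$. Hence $\|x_i^k\|\le2R_0$, and then $\|u_i^k\|\le2R_0$.

To bound $\mathbf v$, we use the finite total variation of symmetric averaging, in the spirit of [19]. For $\phi\in\mathbb R^n$, let $J(\phi)=\sum_{a,b}|\phi_a-\phi_b|$. Then
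$$
J(W\phi)\le\sum_{l\ne m}\sum_{a,b}W_{la}W_{mb}|\phi_a-\phi_b|=\sum_{a,b}\big(1-(W^2)_{ab}\big)|\phi_a-\phi_b|.
$$
For $a\ne b$, we have $(W^2)_{ab}\ge(W_{aa}+W_{bb})W_{ab}\ge W_{ab}$. Thus $J(W\phi)\le J(\phi)-\|L\phi\|_1$.

Let $\phi_{k-1}$ be the $i$th coordinate vector, and $\phi_{t-1}=W_t\phi_t$. Unrolling (12) gives $v_i^k=\sum_{t<k}(L_t\phi_t)^\top\mathbf u^t$. By telescoping, $\sum_t\|L_t\phi_t\|_1\le J(\phi_{k-1})=2(n-1)$, which proves the bound. ∎

*Proof of (ii).* For $b\in[0,\infty]$, let $z_b$ minimize $f$ subject to $\|z\|^2\le b$. Let $u_i^{(b)}$ be the gradient step of $f_i$ at $z_b$, let $\bar u^{(b)}$ be the average of these steps, and put $v_i^{(b)}=u_i^{(b)}-\bar u^{(b)}$. Then $z_b=\operatorname{proj}_b\bar u^{(b)}$. Define
$$
E_b^2=\sum_i\|x_i-z_b\|^2+(\mathbf v-\mathbf v^{(b)})^\top L^\dagger(\mathbf v-\mathbf v^{(b)}).
$$
By (i), $E_b=O(n^{3/2}\tau)$ at all times, uniformly in $b$.

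Apply (7) mode by mode to $\mathbf u-\mathbf u^{(b)}$ and $\mathbf v-\mathbf v^{(b)}$, recalling that $\sum_iv_i=0$ and that gradient steps are contractions. Set $\rho=\sqrt{1-1/\tau}$. Nonexpansiveness of projections gives two estimates.

(a) If all $b_i^{k+1}$ equal $b$, then $E_b^{k+1}\le\rho E_b^k$. This is the usual estimate for proximal exact diffusion [20].

(b) In all cases, $E_\infty^{k+1}\le\rho E_\infty^k+\sqrt n\,\|x^*\|$. The last term disappears if all $b_i^{k+1}\ge\|x^*\|^2$.

For (b), we used $\|\operatorname{proj}_bz-x^*\|\le\|z-x^*\|+\|\operatorname{proj}_bx^*-x^*\|$.

Let $T$ be a sufficiently large absolute multiple of $\tau\log(n\tau/\varepsilon)$. If $\|x^*\|\le\varepsilon/(4\tau\sqrt n)$, then (b) proves the result after $T$ steps. Assume the contrary. It suffices to show that $\bar b=\max_ib_i$ reaches $\|x^*\|^2$ within $O(\log(2\kappa)(D+T))$ steps. That value then spreads in $D$ steps, and (b) applies without its last term.

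Let $\psi_i(x)$ be the left-hand side of (1) for $f_i$. Suppose $b<\|x^*\|^2$, and put $\delta=\|x^*\|-\sqrt b$. Then $\|z_b\|=\sqrt b$, and strong convexity gives
$$
\|\bar u^{(b)}\|=\sqrt b+\|\nabla f(z_b)\|\ge\sqrt b+\delta/\kappa. \tag{13}
$$
Some agent $i$ has $\|u_i^{(b)}\|\ge\|\bar u^{(b)}\|$, and hence
$$
\psi_i(z_b)\ge2b+\frac{\delta^2}{\kappa}\ge b+\frac{\|x^*\|^2}{2\kappa}. \tag{14}
$$

It follows that $\bar b$ cannot remain equal to $b$ for $D+T+1$ steps. Otherwise, all agents would hold $b$ after $D$ steps, and (a) would apply for the next $T$. Since $\psi_i$ is $O(\kappa^{3/2})$-Lipschitz on the ball of radius $2R_0$, (14) and the choice of $T$ would give $\psi_i(x_i)>b$, forcing an increase.

Finally, let $r=\|x^*\|/(3\kappa)$. If $\bar b<r^2$ at time $k_0$, all iterates have norm less than $r$. By (13) with $b=0$, some agent then has $\|u_i\|\ge2r$, so $\psi_i(x_i)\ge r^2$. In every case, $\bar b\ge\|x^*\|^2/(9\kappa^2)$ at time $k_0+1$. Each increase at least doubles $\bar b$, so $O(\log(2\kappa))$ increases suffice. ∎

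## VI. Conclusion

For linear time-invariant methods, the trade-off between accuracy and stability suggested in [1] is real. Exactness raises the worst-case radius from order $\sqrt\kappa$ to order $\kappa^{n/2}$ on fixed networks, and makes every method of the form (8) unstable on changing networks. A nonsmooth limiter removes the trade-off at the cost of one scalar per message.

Our lower bounds are worst-case statements, and the size of the excursions under random replacements remains open. It would also be useful to extend them to protocols in which newcomers reset their variables, or in which variables are attached to links and deleted with them, as in [7].

## Appendix

We prove Theorem 1(ii) by running dual ascent on a hierarchical version of the network.

**The method.** Let $\Pi_\theta$ average over each connected component of the graph formed by the links of weight greater than $\theta$. Set $\tilde L=\int_0^1(I-\Pi_\theta)\,d\theta$ and $\eta=1/(4\kappa)$. Consider
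$$
\mathbf x^k=\mathbf u^k+\mathbf y^k,\qquad\mathbf y^{k+1}=\mathbf y^k-\eta\tilde L\mathbf x^k,\qquad\mathbf y^0=0.
$$
This has the form (2) with $M_0=I$. If the links of agent $n$ vanish, $\tilde L$ tends to $\operatorname{diag}(\tilde L',0)$, so Assumption 2 holds. For constant $\mathbf u$, we have $\mathbf x^k=(I-\eta\tilde L)^k\mathbf u$, so the method is exact.

The first equation says that $y_i^k=\nabla f_i^k(x_i^k)$. Lemma 1 therefore gives
$$
q(x_i,y_i)\le1,\qquad\text{where }q(x,y):=\|y\|^2+\|x\|^2/\kappa-2x^\top y. \tag{15}
$$

Delete the links in increasing order of weight, breaking ties arbitrarily. Exactly $n-1$ deletions split a component $S$ into two parts $S_1,S_2$, of sizes $n_1\ge n_2$. If the deleted link has weight $\lambda$, then $\mathbf 1_{S_1}/n_1-\mathbf 1_{S_2}/n_2$ is an eigenvector of $\tilde L$ with eigenvalue $\lambda$. These vectors and $\mathbf 1$ form an orthogonal basis. Modes created inside $S_1$ or $S_2$ have eigenvalues at least $\lambda$.

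For each cluster $S$, let $Y_S$ be the larger of $\kappa^{-1/2}$ and the supremum over time of the norm of the mean of $\mathbf y$ on $S$.

**Lemma 6.** At each split, and for $a=1,2$,
$$
Y_{S_a}^2\le\Big(1+200\kappa\,\frac{|S|-n_a}{n_a}\Big)Y_S^2.
$$

*Proof.* Let $\bar y$ be the mean of $\mathbf y$ on $S$, and $\bar x_a,\bar y_a$ the means on $S_a$. Put $\delta=\bar y_1-\bar y_2$ and $t=n_2/|S|\le1/2$, so that
$$
\bar y_1=\bar y+t\delta,\qquad\bar y_2=\bar y-(1-t)\delta.
$$
Write $\hat y_j$ for the coordinates of $\mathbf y$ in the normalized eigenbasis and $\tilde\lambda_j$ for the eigenvalues. Define
$$
V_0=\frac{\|\delta\|^2}{\eta\lambda},\qquad V_a=\frac1{n_a}\sum_{j\text{ inside }S_a}\frac{\|\hat y_j\|^2}{\eta\tilde\lambda_j}.
$$
Let $\Delta$ denote the change over one iteration. Since $\Delta\delta=-\eta\lambda(\bar x_1-\bar x_2)$,
$$
\Delta V_0\le-2\delta^\top(\bar x_1-\bar x_2)+\frac{\|\bar x_1\|^2+\|\bar x_2\|^2}{2\kappa}.
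$$
Using $\eta\tilde\lambda_j\le1/\kappa$, then (15) and Parseval's identity on $S_a$, we obtain
$$
\Delta V_a\le\frac1{n_a}\sum_{j\text{ inside }S_a}\big(q(\hat x_j,\hat y_j)-\|\hat y_j\|^2\big)\le1-q(\bar x_a,\bar y_a)-\eta\lambda V_a.
$$

Set $V=V_0+d_1V_1+d_2V_2$, where
$$
d_1=\min(1/t,\,32\kappa)\ge2,\qquad d_2=1/(1-t)\in[1,2].
$$
In the resulting bound on $\Delta V$, the coefficient of $\|\bar x_a\|^2$ is at most $-d_a/(2\kappa)$. Maximizing over $\bar x_1,\bar x_2$ gives
$$
\begin{aligned}
\Delta V\le{}&d_1+d_2-\eta\lambda(d_1V_1+d_2V_2)-d_2\|\bar y_2\|^2\\
&+\frac{2\kappa}{d_1}\|d_1\bar y_1-\delta\|^2+\frac{2\kappa}{d_2}\|d_2\bar y_2+\delta\|^2.
\end{aligned}
$$
We have $d_1\bar y_1-\delta=d_1\bar y-(1-td_1)\delta$ and $d_2\bar y_2+\delta=d_2\bar y$. The last three terms are therefore bounded, respectively, by
$$
2\|\bar y\|^2-\tfrac14\|\delta\|^2,\qquad4\kappa d_1\|\bar y\|^2+\tfrac18\|\delta\|^2,\qquad4\kappa\|\bar y\|^2.
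$$
Since $\|\bar y\|\le Y_S$ and $\kappa Y_S^2\ge1$, it follows that
$$
\Delta V\le-\frac{\eta\lambda}{8}V+9\kappa d_1Y_S^2.
$$
As $V$ starts at $0$, we conclude that $\|\delta\|^2\le\eta\lambda V\le72\kappa d_1Y_S^2$ at all times. Hence
$$
\frac{Y_{S_1}^2}{Y_S^2}\le\big(1+9t\sqrt{\kappa d_1}\big)^2\le1+183\kappa t,\qquad
\frac{Y_{S_2}^2}{Y_S^2}\le\big(1+9\sqrt{\kappa/t}\big)^2\le\frac{100\kappa}{t}.
$$
The lemma follows from $t\le n_2/n_1$ and $1/t\le2n_1/n_2$. ∎

*Proof of Theorem 1(ii).* For $K\ge1$ and integers $s\ge r\ge1$, induction on $s$ gives
$$
1+K\,\frac{s-r}{r}\le\prod_{m=r}^{s-1}\Big(1+\frac Km\Big).
$$
The mean of $\mathbf y$ over all agents is zero, so $Y_S^2=1/\kappa$ for the whole network. Applying Lemma 6 along the chain of clusters leading to agent $i$ yields
$$
\|y_i^k\|^2\le\frac1\kappa\prod_{m=1}^{n-1}\Big(1+\frac{200\kappa}{m}\Big).
$$
Strong convexity gives $\|x_i^k\|\le1+\kappa\|y_i^k\|$, which proves the bound. ∎
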